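# A Short Proof of Finite Semidefinite-Based Branch-and-Bound for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Vandenbussche showed that a quadratic function can be maximized over a polytope with an interior point in finitely many branch-and-bound nodes, by branching on the KKT conditions and solving semidefinite relaxations exactly. We derive their result from one affine identity. Evaluated at an interior point, the identity bounds the Lagrange multipliers in closed form. Evaluated at a solution of a leaf node, it shows that the leaf can be fathomed. Linear programming duality and recession cones are not needed. A short trace computation handles their compact relaxation of the box-constrained problem.

**Keywords:** Nonconvex quadratic programming, branch-and-bound, KKT conditions, semidefinite relaxations, multiplier bounds.

## 1 Introduction

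We consider the quadratic program

$$\max\ \left\{ f(x) := \tfrac12 x^TQx + c^Tx \ :\ x\in P \right\},\qquad P := \{x\in\mathbb R^n : Ax\le b,\ x\ge 0\}, \tag{QP}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric but otherwise arbitrary. Our standing assumptions are those of Burer and Vandenbussche (2005).

**Assumption 1.1.** *$P\subseteq[0,1]^n$.*

**Assumption 1.2.** *Some point $x^0$ satisfies $Ax^0<b$ and $x^0>0$.*

Any nonempty polytope can be brought to this form by passing to its affine hull, discarding trivial inequalities, translating and scaling.

Giannessi and Tomasin (1973) rewrote (QP) as a linear program with complementarity constraints. Branching on those constraints gives a finite tree, but the natural linear programming (LP) relaxation is unbounded. Vandenbussche and Nemhauser (2005) removed this obstacle for box constraints by bounding the multipliers explicitly. For general $P$, Burer and Vandenbussche (2005, 2008, 2009) introduced semidefinite programming (SDP) relaxations that bound the multipliers and yield a finite, correct algorithm. We refer to their 2005 manuscript as BV. Its main result is spread over Propositions 3.1, 4.2, 5.1, 6.1 and 6.2.

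The boundedness proof in BV has three stages. LP duality and complementary slackness describe the recession directions of the multipliers. The recession cone of the SDP is then shown to be trivial, and boundedness is inferred from this. Correctness rests on a separate identity of Giannessi and Tomasin. The box-constrained case takes two more propositions, one with three cases and one with a Schur complement argument.

Later work has produced other multiplier bounds. Chen and Burer (2012) compute them by solving LPs. Xia, Vera and Zuluaga (2018) use Hoffman constants to bound the multipliers of some optimal KKT point, without assuming an interior point. Gondzio and Yıldırım (2018) give explicit bounds over the simplex. Yıldırım (2025) shows that, over a polytope, adding the KKT conditions does not improve the RLT or SDP-RLT bound at the root. We know of no earlier simplification of the whole BV argument.

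Our proof weights the slacks of an *arbitrary* point $u$ by the multipliers of a relaxed solution, and then chooses $u$. The individual ideas have precedents. Testing multipliers against a Slater point is classical in convex duality (see Nedić and Ozdaglar, 2009). Taking $u$ to be the solution itself gives the Giannessi-Tomasin identity. The constancy of $f$ on each complementarity piece is also known (see Luo and Tseng, 1992). What we add is the observation that one formula does all three jobs directly on the relaxations.

Section 2 defines the algorithm and states the theorem. Sections 3 and 4 prove it, and Section 5 treats box constraints.

### 1.1 Terminology and Notation

We write $e$ for the all-ones vector, $X_{\cdot j}$ for column $j$ of $X$, and $\circ$ for the entrywise product. Also, $U\bullet V:=\operatorname{trace}(U^TV)$. The $r:=m+n$ slacks and their multipliers are stacked as

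$$s(u) := (b-Au;\ u),\qquad \lambda := (y;\ z),$$

so that $P=\{u : s(u)\ge0\}$. We set

$$\varphi(x,u) := \tfrac12\left(x^TQu + c^Tx + c^Tu\right),\qquad M := \sum_{i,j}|Q_{ij}|+\sum_j|c_j|.$$

Note that $\varphi(x,u)=\varphi(u,x)$ and $\varphi(x,x)=f(x)$.

The *homogenization* of a linear system in $w$ is the cone of vectors $(x_0;w)$, $x_0\ge0$, that solve the system after its constant terms are multiplied by $x_0$. It contains every nonnegative multiple of $(1;w)$ when $w$ solves the original system.

## 2 The Burer-Vandenbussche Approach

A *node* $N$ is a pair of disjoint sets $F^s,F^\lambda\subseteq\{1,\dots,r\}$. At the *root* both are empty, and at a *leaf* they cover all indices. Let $L_N$ be the set of pairs $(x,\lambda)$ satisfying

$$s(x)\ge0,\quad s_k(x)=0\ \ (k\in F^s), \tag{1a}$$

$$\lambda\ge0,\quad \lambda_k=0\ \ (k\in F^\lambda),\quad A^Ty-z=Qx+c. \tag{1b}$$

A pair in $L_N$ with $\lambda\circ s(x)=0$ is a *KKT point of $N$*. We use the textbook fact that some global maximizer $x^*$ of (QP) belongs to a KKT point $(x^*,\lambda^*)$ of the root. For completeness, Section 4.1 proves this as well.

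Let $K_N$ be the homogenization of (1a), and let $\hat K_N$ be that of (1a) and (1b) together. The first relaxation at $N$ is

$$\begin{aligned}\max\ \ & v := \tfrac12\,Q\bullet X + c^Tx\\ \text{s.t.}\ \ & (x,\lambda)\in L_N,\qquad Y:=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}\succeq0,\\ & (x_j;X_{\cdot j})\in K_N\quad (j=1,\dots,n),\end{aligned} \tag{SDP$_1$}$$

together with the equation

$$b^Ty = Q\bullet X + c^Tx. \tag{2}$$

The second relaxation, (SDP$_2$), adds the requirement that $Y$ be the leading block of a matrix $\hat Y\succeq0$ whose first column is $(1;x;y;z)$, whose columns all lie in $\hat K_N$, and whose $xy$- and $xz$-blocks satisfy

$$\operatorname{diag}(A\hat Y_{xy})=b\circ y,\qquad \operatorname{diag}(\hat Y_{xz})=0.$$

These are the two relaxations of BV, written so that the second visibly includes the constraints of the first. Let $\beta(N)$ be the supremum of $v$ in the relaxation being used.

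The algorithm keeps a list of nodes, initially just the root, and the best recorded objective value $\gamma$, initially $-\infty$. While the list is nonempty, it removes any node $N$ and proceeds as follows.

1. If the relaxation at $N$ is infeasible, fathom $N$.
2. Otherwise compute $\beta(N)$ and a feasible solution, which is to be optimal if $\beta(N)$ is attained. If $N$ is a leaf, record its $x$. Any point of $P$ may also be recorded, at any node.
3. If $\beta(N)\le\gamma$, fathom $N$. Otherwise choose any $k\notin F^s\cup F^\lambda$ and list two children, one adding $k$ to $F^s$ and the other adding $k$ to $F^\lambda$.

The BV rule of fathoming a node with no gap amounts to recording its $x$ in step 2.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold, and use either (SDP$_1$) or (SDP$_2$).*

*(a) Every KKT point $(x,\lambda)$ of a node extends to a feasible solution of its relaxation with $v=f(x)$.*

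*(b) At every node, each feasible solution satisfies $0\le X_{ij}\le1$ and $0\le\lambda_k\le M/s_k(x^0)$. Hence the feasible set of (SDP$_1$) is compact, and both relaxations have bounded objective.*

*(c) If an optimal solution at $N$ has $\lambda\circ s(x)=0$, then it maximizes $f$ over the KKT points of $N$; at the root, $x$ solves (QP). At a leaf, every feasible solution is optimal and has $v=f(x)$.*

*(d) With exact solution of the relaxations, the algorithm is well defined and stops after at most $2^{r+1}-1$ nodes. The best recorded point is a global maximizer of (QP).*

## 3 Bounding the Multipliers Using One Identity

If $A^Ty-z=Qx+c$, then for every $u\in\mathbb R^n$,

$$\lambda^Ts(u) = y^T(b-Au)+z^Tu = b^Ty-u^T(Qx+c). \tag{3}$$

For a feasible solution of either relaxation, we may substitute (2) to get

$$\boxed{\ \lambda^Ts(u)\ =\ Q\bullet(X-ux^T)+c^T(x-u)\ =\ 2\big(v-\varphi(x,u)\big).\ } \tag{4}$$

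*Proof of Theorem 2.1(a).* At a KKT point, (3) with $u=x$ reads $b^Ty=x^TQx+c^Tx$, which is (2) for $X=xx^T$. Take $\hat Y=ww^T$ with $w=(1;x;y;z)\ge0$. Its columns are nonnegative multiples of $w$, so the cone constraints hold. The two diagonal constraints restate $\lambda\circ s(x)=0$, and $v=f(x)$. □

*Proof of Theorem 2.1(b).* Let $u\in P$, fix $j$, and put $p:=X_{\cdot j}+(1-x_j)u$. The constraint $(x_j;X_{\cdot j})\in K_N$ gives $X_{\cdot j}\ge0$ and $AX_{\cdot j}\le x_jb$. Since $x_j\le1$, it follows that $p\ge0$ and $Ap\le b$. Thus $p\in P$, and $0\le X_{\cdot j}\le p\le e$.

Column $j$ of $X-ux^T$ equals $p-u$. Like $x-u$, it is a difference of two points of $[0,1]^n$, so its entries lie in $[-1,1]$. By (4),

$$\lambda^Ts(u)\le M\qquad\text{for all } u\in P.$$

Taking $u=x^0$ gives $\lambda_k\le M/s_k(x^0)$. The feasible set of (SDP$_1$) is therefore bounded, and it is clearly closed. □

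## 4 Correctness of the Branch-and-Bound Algorithm

The same identity controls the gap at a node.

*Proof of Theorem 2.1(c).* If $\lambda\circ s(x)=0$, then (4) with $u=x$ gives $v=f(x)$. For an optimal solution this value is $\beta(N)$, which by (a) is at least the value of every KKT point of $N$. At the root these points include $(x^*,\lambda^*)$.

At a leaf, take two feasible solutions, possibly equal, and mark the second with primes. For each $k$, either $k\in F^s$ and $s_k(x')=0$, or $k\in F^\lambda$ and $\lambda_k=0$. So $\lambda^Ts(x')=0$, and (4) gives $v=\varphi(x,x')$. By symmetry, $v'=\varphi(x',x)=v$. Hence all feasible solutions are optimal, and choosing $x'=x$ gives $v=f(x)$. □

*Proof of Theorem 2.1(d).* At a feasible leaf, step 2 records a point with $f(x)=\beta(N)$, so the leaf is fathomed. Step 3 therefore has an index available whenever it needs one. The tree is binary of depth at most $r$, which gives the node count.

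A KKT point of a node is a KKT point of at least one child whenever the node is split. Following $(x^*,\lambda^*)$ down from the root, we reach a fathomed node $N$ containing it. By (a), the relaxation at $N$ is feasible and $f(x^*)\le\beta(N)$. So $N$ was fathomed in step 3, and $f(x^*)\le\beta(N)\le\gamma$. Since recorded points lie in $P$, the best one is optimal. □

### 4.1 Existence of multipliers

The existence of $(x^*,\lambda^*)$ is usually obtained from Farkas' lemma. To confirm that no duality theory is concealed in this step, we recall the barrier argument of Fiacco and McCormick (1968), in which (3) supplies the needed bound.

For $0<t\le1$, let $x^t$ maximize $\exp(f(u)/t)\prod_k s_k(u)$ over the compact set $P$. The value at $x^0$ is positive, so $s(x^t)>0$. Thus $x^t$ maximizes $f+t\sum_k\log s_k$ over the open set $\{s>0\}$. Setting the gradient to zero gives $A^Ty^t-z^t=Qx^t+c$ with $\lambda^t_k:=t/s_k(x^t)$. Subtracting (3) at $u=x^t$ from (3) at $u=x^0$ yields

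$$(\lambda^t)^Ts(x^0)=tr+(x^t-x^0)^T(Qx^t+c).$$

So $\lambda^t$ is bounded. Along some sequence $t\to0$, the pairs $(x^t,\lambda^t)$ converge to a KKT point $(x^*,\lambda^*)$ of the root.

Let $C$ be an upper bound for $\sum_k\log s_k$ on $\{s>0\}$. For each $u$ in this set,

$$f(x^t)+tC\ \ge\ f(u)+t\sum_k\log s_k(u),$$

and so $f(x^*)\ge f(u)$. Such points $u$ are dense in $P$ by Assumption 1.2, so $x^*$ is a global maximizer.

## 5 The Box-Constrained Case

Let $(A,b)=(I,e)$, so that both assumptions hold. At a node, let $F^0$, $F^1$, $F^y$ and $F^z$ collect the indices $j$ for which $x_j=0$, $x_j=1$, $y_j=0$ and $z_j=0$, respectively, have been imposed. BV eliminate the multipliers and work with the system

$$0\le x\le e,\qquad [Qx+c]_j\le0\ \ (j\in F^y),\qquad [Qx+c]_j\ge0\ \ (j\in F^z), \tag{5a}$$

$$x_j=0\ \ (j\in F^0),\qquad x_j=1\ \ (j\in F^1). \tag{5b}$$

Let $\bar K$ be the homogenization of (5a), and let $\tilde K\subseteq\bar K$ be that of (5a) and (5b) together. With $v$ and $Y$ as before, the relaxation is

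$$\max\ \left\{v\ :\ x\text{ satisfies (5a) and (5b)},\ \ Y\succeq0,\ \ (x_j;X_{\cdot j})\in\bar K\ \ (j=1,\dots,n)\right\}. \tag{BoxSDP}$$

The next statement contains Propositions 6.1 and 6.2 of BV. The computation for indices in $F^y\cap F^z$ is theirs. The other cases reduce to the standard fact that a positive semidefinite matrix with a zero diagonal entry has a zero row and column.

**Proposition 5.1.** *Replacing $\bar K$ by $\tilde K$ does not change the feasible set of (BoxSDP). At a leaf, every feasible solution has $v=f(x)$. Theorem 2.1(d) holds with this relaxation.*

*Proof.* Let $W:=X-xx^T$. Then $W\succeq0$, because $w^TWw$ is the quadratic form of $Y$ at $(-x^Tw;\,w)$.

If $j\in F^0\cup F^1$, then $W_{jj}\le x_j-x_j^2=0$, so row and column $j$ of $W$ vanish. Thus $X_{ji}=x_jx_i$ for all $i$. These are exactly the equations that $\tilde K$ adds, which proves the first claim. It also follows that $[QW]_{jj}=0$.

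At a leaf, every other $j$ lies in $F^y\cap F^z$. Then $[Qx]_j=-c_j$ and $[QX]_{jj}=-c_jx_j$, so again $[QW]_{jj}=0$. Therefore $v-f(x)=\tfrac12\operatorname{trace}(QW)=0$.

The proof of Theorem 2.1(d) used only part (a) and the existence, at each feasible leaf, of an optimal solution with $v=f(x)$. Part (a) holds here with $X=xx^T$, since $y-z=Qx+c$ and (1a), (1b) imply (5a), (5b). An optimal solution exists because the feasible set is closed and $0\le X_{ij}\le x_j\le1$. □

## 6 Final Remarks

The analysis of both general relaxations comes down to evaluating (4) at an interior point and at a solution of the node. It also gives more than the qualitative statement. The multiplier bound is explicit, whereas BV obtain numerical bounds by solving auxiliary SDPs. The leaf argument shows that (SDP$_2$) attains its optimum at every feasible leaf, which is the only place where attainment is needed. Sections 3 and 4 never use semidefiniteness to bound anything, so Theorem 2.1 remains true if the constraints $Y\succeq0$ and $\hat Y\succeq0$ are weakened to symmetry.

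The negative result that motivated BV follows in the same way. Applying Section 4.1 to the objective $e^Tx$ gives $(y,z)\ge0$ with $A^Ty-z=e$. Hence $\Delta\lambda=(\Delta y;\Delta z):=(y;\,z+e)$ is nonzero and nonnegative, and $A^T\Delta y=\Delta z$. For any such vector,

$$b^T\Delta y=\Delta\lambda^Ts(x^0)>0.$$

So the LP objective $(b^Ty+c^Tx)/2$ is unbounded on the root polyhedron.

This direction also explains why Theorem 2.1(b) claims compactness only for (SDP$_1$), as does Proposition 3.1 of BV. With $d=(0;0;\Delta\lambda)$, adding any nonnegative multiple of $dd^T$ to $\hat Y$ preserves feasibility in (SDP$_2$) at the root. The multiplier block of $\hat Y$ is thus unbounded, even though $x$, $X$, $\lambda$ and $v$ are bounded.
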